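\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\Klin}{\mathcal K_{\rm lin}}
\newcommand{\Kconv}{\mathcal K_{\rm conv}}
\newcommand{\ga}{\gamma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hs}[1]{\|#1\|_{\rm HS}}

\title{Learning the Kernel in Homogeneity Tests\\ Based on Fisher Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the kernel Fisher discriminant two-sample test when both the kernel and the regularization parameter have to be learnt from the data. For convex combinations of $M$ bounded kernels with $D$ degrees of freedom, we show that the smallest detectable class separation is $\min(D,M^{1/4}D^{1/2})/n$, up to logarithmic factors, in the worst case over the kernels. For $D\ge\sqrt M$, the same holds in any $M$-dimensional linear space of kernels. The discriminant ratio is not linear in the kernel, and the proof rests on a covering theorem for the approximately low-rank elements of a linear space of matrices. We deduce minimax separation rates with an unknown kernel, and show that maximizing the empirical class separation is polynomially suboptimal.
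\end{abstract}

\section{Introduction}

A test of homogeneity decides whether two samples have the same distribution. We observe independent i.i.d.\ samples $X^{(1)}_1,\dots,X^{(1)}_{n_1}\sim\PP_1$ and $X^{(2)}_1,\dots,X^{(2)}_{n_2}\sim\PP_2$ in a measurable space $\mathcal X$, we write $n=n_1+n_2$, and we test $\PP_1=\PP_2$ against $\PP_1\ne\PP_2$. Kernel methods apply to this problem on any space that carries a positive definite kernel, but their power depends heavily on which kernel is used.

The Maximum Mean Discrepancy (MMD) test compares the mean elements of the two samples (Gretton et al., 2012a). Harchaoui, Bach and Moulines (2008) normalized this comparison by a regularized covariance operator, as in kernel Fisher discriminant analysis (KFDA). They showed that the local power of their test is governed by a mean shift proportional to $nR/d_2$, where $R$ is the class separation and $d_2^2$ is an effective dimension. It is now known that this normalization gives minimax rates which MMD with the same kernel cannot reach (Balasubramanian et al., 2021; Hagrass et al., 2024). In their Section 5.3, Harchaoui et al.\ suggested choosing the kernel by maximizing the class separation at fixed degrees of freedom, and they left the study of multiple kernel learning for their test as an open direction.

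Later work on this question is of two kinds. The first combines or optimizes kernels for MMD (Gretton et al., 2012b; K\"ubler et al., 2020; Liu et al., 2020; Biggs et al., 2023; Chatterjee and Bhattacharya, 2023). There the statistic is linear in the kernel, and the benefit of normalization is given up. The second aggregates a finite list of tests (Schrab et al., 2023), which may be normalized ones (Hagrass et al., 2024; Hagrass and Sriperumbudur, 2026). A grid for $M$ weights has exponentially many points, and a union bound over $e^M$ chi-square statistics with $D$ degrees of freedom requires $nR\gtrsim\sqrt{MD}+M$.

We construct a single test, valid at every sample size, that competes with the KFDA tests of all kernels in an $M$-dimensional linear space. When $D\ge\sqrt M$, it needs only $nR\gtrsim M^{1/4}\sqrt D$, up to logarithmic factors. For convex combinations we find the threshold for every $D$. We assume nothing about the distributions, the eigenfunctions or the correlations between the kernels. Already for $M=2$, the signal-to-noise ratio of our benchmark can exceed that of every MMD statistic in the span, and that of KFDA with either base kernel, by a factor of order $n/\log n$.

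Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:test} builds the test from a covering theorem. Section~\ref{sec:results} states the upper and lower bounds. In Section~\ref{sec:discussion} we compare with MMD and examine the maximization rule. The proofs follow the conclusion, and the published inequalities that they use are stated in the appendix.

\section{Families of kernels and class separation}\label{sec:setting}

We first describe the kernels among which one may choose, and then the quantities that measure the quality of a choice.

\subsection{Families of kernels}

Write $|k|_\infty=\sup_{x,y}|k(x,y)|$. We make two assumptions.
\begin{itemize}
\item[\bf(A1)] $\mathcal V$ is a linear space of bounded measurable symmetric functions on $\mathcal X^2$, of dimension at most $M$. Its positive definite members have separable reproducing kernel Hilbert spaces (RKHS).
\item[\bf(A2)] $\min(n_1,n_2)\ge\rho n$ for a fixed $\rho>0$.
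\end{itemize}
Let
\[
\Klin=\{k\in\mathcal V:\ k\text{ is positive definite},\ |k|_\infty\le1\}.
\]
When base kernels $k_1,\dots,k_M\in\Klin$ are given, we also consider
\[
\Kconv=\Big\{\sum_{j=1}^Mw_jk_j:\ w_j\ge0,\ \sum_jw_j\le1\Big\}\subset\Klin .
\]
These correspond to multiple kernel learning with signed and with nonnegative weights (Lanckriet et al., 2004; Bach et al., 2004).

\subsection{Class separation and degrees of freedom}

For a kernel $k$, let $\mu_u$ and $\Sigma_u$ be the mean and the covariance operator of $k(X,\cdot)$ under $\PP_u$. Let $\Sigma_W=(n_1\Sigma_1+n_2\Sigma_2)/n$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For $\ga>0$, define
\[
R(k,\ga)=\big\|(\Sigma_W+\ga I)^{-1/2}(\mu_2-\mu_1)\big\|^2,\qquad
d_p(k,\ga)=\Big\{\sum_i\Big(\frac{\lambda_i}{\lambda_i+\ga}\Big)^p\Big\}^{1/p}.
\]
We call $R$ the class separation and $d_1$ the degrees of freedom. These quantities can be computed from any feature map of $k$, since two feature maps differ by an isometry. If $(k,\ga)$ is given in advance and $\ga\gtrsim n^{-1}\log n$, then $nR\gtrsim1+d_2$ suffices for detection (Hagrass and Sriperumbudur, 2026, Theorem 3.3).

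Put $\ga_*=M^{3/2}n^{-1}\log n$, and assume throughout that $\ga_*\le1$. A pair $(k,\ga)$ is \emph{admissible} if $k\in\Klin$ and $\ga_*\le\ga\le1$. For such a pair, let
\[
D_1=1+d_1,\qquad D_2=1+d_2^2+(\ga_*/\ga)\,d_1 .
\]
Since $d_2^2\le d_1\le1/\ga$, we have $D_2\le2D_1$ and $D_2\le3/\ga$.

\section{Construction of the test}\label{sec:test}

As the kernel varies, KFDA looks for a difference of means in a varying subspace of dimension about $D$. We show that these subspaces are less diverse than their $M$ parameters suggest. Up to logarithmic factors, once a \emph{single} subspace of dimension $\sqrt M D$ is removed, only $e^{\sqrt M}$ of them need to be distinguished. Testing the large subspace and scanning the small ones then both cost $M^{1/4}\sqrt D$.

\subsection{A covering theorem}

Let $\Pi_W$ be the orthogonal projection on a subspace $W$. For a self-adjoint operator $A$, write
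\[
A_W=(I-\Pi_W)A(I-\Pi_W),\qquad\text{and, if $A\succeq0$,}\qquad\nu_p(A)=\sum_i\min\{\lambda_i(A),1\}^p .
\]
A chain of subspaces $W_0\subset\dots\subset W_J=E$ of a Euclidean space $E$ \emph{captures} an operator $L$ if $\|L_{W_l}\|\le2^{-l}$ for $0\le l\le J$.

\begin{theo}\label{theo:cover}
Let $J\ge2$ be an integer, let $\dim E\le2^J$, and let $1\le M,r\le2^J$. The following statements hold with an absolute constant $C$.
\begin{itemize}
\item[(a)] Let $\cL$ be a linear space of self-adjoint operators on $E$ with $\dim\cL\le M$, and let $0<h\le M$. There are subspaces $U_0,\dots,U_J$ and a set $\cF$ of chains, each satisfying $W_l\supset U_l$, with
\[
\dim U_l\le\frac{2MJ\,4^lr}{h},\qquad\dim W_l-\dim U_l\le CJ\,4^lr,\qquad\log|\cF|\le ChJ^3,
\]
such that every $L\in\cL$ with $0\preceq L\preceq2^JI$ and $\nu_2(L)\le r$ is captured by a chain in $\cF$.
\item[(b)] Let $\cL_+$ be the cone generated by $M$ nonnegative operators on $E$. There is a set $\cF_+$ of chains, in which $W_l$ has dimension at most $CJ2^lr$ and takes at most $\exp(CJ^32^lr)$ values, such that every $L\in\cL_+$ with $L\preceq2^JI$ and $\nu_1(L)\le r$ is captured by a chain in $\cF_+$.
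\end{itemize}
\end{theo}

Part (a) is the main technical result of this paper. It can be seen as an approximate, noncommutative analogue of the counting bound of Khanna et al.\ (2024), which says that a linear code has few light codewords once a small set of coordinates is deleted. Its proof combines a change of position with the dual Sudakov inequality, an idea that goes back to Bourgain et al.\ (1989), and proceeds scale by scale, as in Jambulapati et al.\ (2024). Part (b) uses Maurey's sampling argument, as in the sparsification of sums of nonnegative matrices (de Carli Silva et al., 2016).

\subsection{The test}

\paragraph{A common feature space.}
The set $\Klin$ is compact and convex. Let $\bar k$ be its centroid, with RKHS $\cH$ and feature map $\Phi$. By (F1) in the appendix, $(M+1)\bar k-k$ is positive definite for every $k\in\Klin$. Hence (Aronszajn, 1950) there is a unique operator $T_k$ on $\cH$ with
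\[
k(x,y)=\ip{\Phi(x)}{T_k\Phi(y)},\qquad0\preceq T_k\preceq(M+1)I .
\]
By uniqueness, the linear span $\cT$ of the $T_k$ has dimension at most $M$.

\paragraph{First half of the data.}
Let $N=\lfloor\min(n_1,n_2)/2\rfloor$ and $Z_i=\Phi(X^{(2)}_i)-\Phi(X^{(1)}_i)$ for $i\le2N$. Put
\[
\hat S=N^{-1}\sum_{i\le N}Z_i\otimes Z_i,\qquad\ga_0=c_0N^{-1}\log n,\qquad J=\lceil\log_2(4n)\rceil,
\]
where $c_0$ is a large absolute constant. Let $E$ be the span of the eigenvectors of $\hat S$ with eigenvalue at least $\ga_0$, and let $\Pi=\Pi_E$ and $Q=I-\Pi$. Each $T\in\cT$ defines an operator $L(T)=\Pi\hat S^{1/2}T\hat S^{1/2}\Pi$ on $E$. For each $r\in\{1,2,4,\dots,2^J\}$, apply Theorem~\ref{theo:cover}(a) to $\cL=L(\cT)$ with
\[
h=h_0/J,\qquad h_0=\min\{\sqrt M,(Mr)^{1/3}\},
\]
and apply Theorem~\ref{theo:cover}(b) to the cone generated by the $L(T_{k_j})$. The conclusions of the theorem are semialgebraic conditions on finitely many Gram matrices, so the subspaces can be chosen as measurable functions of the data.

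\paragraph{Second half of the data.}
For a subspace $F\subset E$ and for $T\in\cT$, define $N\times N$ matrices with zero diagonal and with off-diagonal entries
\[
H^F_{ij}=\ip{\Pi_F\hat S^{-1/2}\Pi Z_i}{\Pi_F\hat S^{-1/2}\Pi Z_j},\qquad H^T_{ij}=\ip{QZ_i}{TQZ_j},\qquad N<i,j\le2N .
\]
For each $(r,l)$ we form three groups of matrices $H^F$. In the first, $F=U_l$. In the second, $F$ ranges over the orthogonal differences $W_l\ominus U_l$ from $\cF$. In the third, $F$ ranges over the $W_l$ from $\cF_+$. One further group consists of the $H^T$ with $T=T_{k_1},\dots,T_{k_M}$. If no base kernels are given, the groups that involve them are omitted. To a matrix in a group $\mathcal G$ we attach the weight
\[
\ell=\log\{16(J+1)^2|\mathcal G|/\alpha\}.
\]
With $c_1$ as in (F2), the test rejects if at least one of the following holds:
\begin{align}
\textstyle\sum_{i,j}H_{ij}&>c_1\big(\sqrt\ell\,\hs H+\ell\,\|H\|\big)&&\text{for some $H$ in some group},\label{eq:R1}\\
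\textstyle\sum_{i,j}H^T_{ij}&>2\sqrt{M/\alpha}\;\hs{H^T}&&\text{for some }T\in\cT.\label{eq:R2}
\end{align}
The calibration uses random signs, as in Fromont et al.\ (2013). Rule \eqref{eq:R2} is a Mahalanobis aggregate of the kind studied by Chatterjee and Bhattacharya (2023). We use it only on $E^\perp$, where the covariance cannot be estimated.

\section{Main results}\label{sec:results}

We fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$. We give the power guarantee first, then the matching lower bound, and then the resulting nonparametric rates.

\subsection{Level and power}

\begin{theo}\label{theo:upper}
Assume (A1)--(A2). If $\PP_1=\PP_2$, the test rejects with probability at most $\alpha$. Moreover, there are $C$ and $n_0$, depending only on $\alpha,\beta,\rho$, such that for $n\ge n_0$ the test rejects with probability at least $1-\beta$ in each of the following cases.
\begin{itemize}
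\item[(a)] Some admissible pair $(k,\ga)$ satisfies
\[
nR(k,\ga)\ge C(\log n)^4\big\{M^{1/4}D_2^{1/2}+(MD_2)^{1/3}\big\}.
\]
\item[(b)] Some admissible pair with $k\in\Kconv$ satisfies
\[
nR(k,\ga)\ge C(\log n)^5\min\big\{D_1,\;M^{1/4}D_1^{1/2}\big\}.
\]
\end{itemize}
\end{theo}

The test does not use $k$, $\ga$, $D_1$ or $D_2$. If $d_2^2\ge\sqrt M$ and $\ga\ge\ga_*d_1/d_2^2$, condition (a) reduces to
\[
\frac{nR(k,\ga)}{d_2(k,\ga)}\ge C\,M^{1/4}(\log n)^4 .
\]
Up to a constant, the left-hand side is the mean shift of Harchaoui et al.\ (2008). In this regime, not knowing the best KFDA test costs at most a factor of order $M^{1/4}(\log n)^4$ in sample size.

\subsection{Lower bound}

\begin{theo}\label{theo:lower}
There is $c>0$, depending only on $\alpha$ and $\beta$, with the following property. Let $D\ge2$, $n\ge M^{1/4}D^{3/2}$ and $\ga_*D\le1$. There are $M$ translation-invariant base kernels on the circle such that every level-$\alpha$ test has power less than $1-\beta$ against some $(\PP_1,\PP_2)$ for which an admissible pair with $k\in\Kconv$ satisfies
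\[
d_1(k,\ga)\le D,\qquad nR(k,\ga)\ge c\min\big\{D,\;M^{1/4}D^{1/2}\big\}.
\]
\end{theo}

Thus Theorem~\ref{theo:upper}(b) is sharp up to logarithms, with a transition at $D=\sqrt M$, and so is Theorem~\ref{theo:upper}(a) for $D_2\ge\sqrt M$. The proof of Theorem~\ref{theo:lower} uses orthogonal kernels and the classical prior for sparse signal detection (Baraud, 2002; Gayraud and Ingster, 2012). The upper bound says that correlations between the kernels, however strong, do not make the problem harder than this.

\subsection{Separation rates with an unknown kernel}

Write $R(k,0)=\|\Sigma_W^{-1/2}(\mu_2-\mu_1)\|^2$. For kernels whose RKHS is dense in $L^2$, this is a divergence of chi-square type that does not depend on $k$ (Harchaoui et al., 2008, Proposition 4). Fix $a\ge1$ and $b>1$. Let $\mathcal P(\varepsilon)$ be the set of pairs $(\PP_1,\PP_2)$ such that, for \emph{some} $k\in\Klin$,
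\[
\lambda_i\le i^{-b}\ \text{ for all }i,\qquad\mu_2-\mu_1=\Sigma_W^{(1+a)/2}g\ \text{ with }\|g\|\le1,\qquad R(k,0)\ge\varepsilon .
\]

\begin{cor}\label{cor:rates}
Assume (A1)--(A2), and let $\varepsilon_n=(M^{1/4}/n)^{2ab/(2ab+1)}$. There are $\zeta,c,C>0$, depending only on $a,b,\alpha,\beta,\rho$, such that the following holds for large $n$ and $M\le n^\zeta$. The test has power at least $1-\beta$ on $\mathcal P(C\varepsilon_n\log^4n)$. For some choice of $\mathcal V$, no level-$\alpha$ test has power at least $1-\beta$ on all of $\mathcal P(c\,\varepsilon_n)$.
\end{cor}

For $M=1$, this is the rate of Hagrass et al.\ (2024), whose smoothness index is $\theta=a/2$. Their Theorem 3.1 shows that, on the corresponding classes, MMD attains only $n^{-a/(a+1)}$ even when the kernel is known.

\section{Discussion}\label{sec:discussion}

We explain why Theorem~\ref{theo:upper} cannot be obtained by combining MMD statistics, and why the test does not simply maximize the empirical class separation.

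\subsection{Comparison with combinations of MMD statistics}

Let $\PP_1$ be uniform on the circle, let $f_1=\sqrt2\cos2\pi x$ and $f_2=\sqrt2\sin2\pi x$, and let $d\PP_2/d\PP_1=1+\eta f_2$ with $0<\eta\le1/4$. For $0<\tau\le1$, take the two base kernels
\[
k_\pm=\tfrac18(f_1\pm\tau f_2)\otimes(f_1\pm\tau f_2).
\]
Then $R(k_\pm,\ga)\le2\tau^2\eta^2$ for all $\ga$. A signed combination $w_+k_++w_-k_-$ has squared MMD equal to $(w_++w_-)\tau^2\eta^2/8$. Its norm in $L^2(\PP_1\otimes\PP_1)$, which sets the null fluctuations of the statistic, is at least $|w_++w_-|/8$. All these statistics therefore have a signal-to-noise ratio $O(n\tau^2\eta^2)$.

In contrast, $k=(k_++k_-)/2$ and $\ga=\tau^2$ give $d_1\le2$ and $R\ge\eta^2/10$, as the discriminant function $f_2$ shows. With $\tau^2=\ga_*$, the gap is of order $n/\log n$. The informative direction appears only when the kernels are first added and then normalized.

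\subsection{Maximizing the class separation}

Let $\hat R$ and $\hat d_1$ be the plug-in versions of $R$ and $d_1$. The empirical form of the rule suggested by Harchaoui et al.\ (2008) selects a pair $(\hat k,\hat\ga)$ that maximizes $\hat R$ among the admissible pairs with $k\in\Kconv$ and $\hat d_1\le D$. Kim et al.\ (2006) study the related optimization problem for classification. This rule can select a useless kernel even when a mean shift of order $\sqrt M$ is available.

\begin{prop}\label{prop:max}
Let $D\to\infty$ through the integers, with $M=10D+1$, $n_1=n_2$ and $n\ge M^5$. There are base kernels and distributions for which an admissible pair with $k\in\Kconv$ has $d_1\le D$ and $nR/d_2\ge\sqrt D$, while $nR(\hat k,\hat\ga)/d_2(\hat k,\hat\ga)\to0$ in probability.
\end{prop}

If $n$ is polynomial in $M$, the test of Section~\ref{sec:test} detects these alternatives.

\section{Conclusion}

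We have determined, up to logarithmic factors, the class separation at which a test can compete with the best KFDA test over a dictionary of $M$ kernels. The optimality is in the worst case over dictionaries, and for $\ga\ge M^{3/2}n^{-1}\log n$. Two questions remain open. We do not know whether the term $(MD_2)^{1/3}$, which matters only for $D_2<\sqrt M$, is necessary in Theorem~\ref{theo:upper}(a). Also, our test scans a superpolynomial number of subspaces, and we do not know whether its guarantee can be reached in polynomial time.

\section{Preliminary lemmas}

\begin{lem}\label{lem:conc}
Let $Y_1,\dots,Y_m$ be i.i.d.\ nonnegative operators with $\Tr Y_1\le b$ and $\|\E Y_1\|\le1$, where $b\ge1$. For an absolute constant $c>0$,
\[
\PP\Big(\Big\|m^{-1}\sum_iY_i-\E Y_1\Big\|>1/8\Big)\le16b\,e^{-cm/b}.
\]
\end{lem}
\begin{proof}
We have $\|Y_i-\E Y_i\|\le b$ and $\E(Y_i-\E Y_i)^2\preceq b\,\E Y_1$. Take $V=mb(\E Y_1+e\otimes e)$ for a unit vector $e$. Then $mb\le\|V\|\le2mb$ and $\Tr V/\|V\|\le2b$. If $m\ge200b$, apply (F5) with $t=m/8$. Otherwise the bound exceeds one, provided $c$ is small.
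\end{proof}

\begin{lem}\label{lem:nu}
For a nonnegative trace-class operator $A$ and $p\in\{1,2\}$,
\[
\nu_p(A)=\min_W\{\dim W+\Tr(A_W)^p\},
\]
and the minimum is attained at the span of the eigenvectors with eigenvalue above $1$. Moreover, $\nu_p$ is increasing in $A$, $\nu_p(tA)\le t^p\nu_p(A)$ for $t\ge1$, and $\nu_1$ is subadditive.
\end{lem}
\begin{proof}
The formula follows from the interlacing inequalities $\lambda_{i+\dim W}(A)\le\lambda_i(A_W)\le\lambda_i(A)$. For subadditivity, use the sum of the two minimizing subspaces. The other claims follow from the definition.
\end{proof}

\begin{lem}\label{lem:ustat}
Let $y_1,\dots,y_N$, $N\ge2$, be bounded i.i.d.\ vectors with mean $m$ and second moment operator $B$. Let $H_{ij}=\ip{y_i}{y_j}\mathbf 1_{i\ne j}$. With probability at least $1-\beta/4$,
\[
\sum_{i,j}H_{ij}\ge N^2\|m\|^2/4-C_\beta N\hs B\qquad\text{and}\qquad\hs H\le C_\beta N\hs B .
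\]
\end{lem}
\begin{proof}
The sum has mean $N(N-1)\|m\|^2$ and variance at most $4N^3\|B\|\|m\|^2+2N^2\hs B^2$. Also $\E\hs H^2\le N^2\hs B^2$. Apply the Chebyshev and Markov inequalities, and absorb the term $N^{3/2}\|B\|^{1/2}\|m\|$ using the arithmetic-geometric mean inequality and $\|B\|\le\hs B$.
\end{proof}

\section{Proof of Theorem~\ref{theo:cover}}

Let $p=2$ in case (a) and $p=1$ in case (b). For $-J\le l\le J$, put
\[
t_l=2^{-l},\qquad r_l=2^{p\max(l,0)}r .
\]
Call \emph{target} any operator $L$ that has to be captured. We build a tree, which does not depend on $L$, whose nodes at level $l$ are subspaces $W_l$. Each target will have a branch along which $\|L_{W_l}\|\le t_l$. At level $-J$ this inequality holds for every subspace.

\paragraph{Step 1: halving the norm.}
Let $L$ be a target with $\|L_W\|\le t_l$. By interlacing,
\begin{equation}\label{eq:mass}
\Tr(L_W)^p\le\sum_i\min\{\lambda_i(L),t_l\}^p\le t_l^pr_l .
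\end{equation}
Suppose that a self-adjoint operator $A=A_W$ satisfies $\|L_W-A\|\le t_l/8$. Let $F(A)$ be the span of its eigenvectors with eigenvalue above $3t_l/8$. The quadratic form of $L_W$ exceeds $t_l/4$ on the unit sphere of $F(A)$, so $L_W$ has at least $\dim F(A)$ eigenvalues above $t_l/4$. On the unit sphere of $(W+F(A))^\perp$, the same form is at most $t_l/2$. With \eqref{eq:mass}, this gives
\begin{equation}\label{eq:halve}
\dim F(A)\le16r_l,\qquad\|L_{W+F(A)}\|\le t_{l+1}.
\end{equation}
Call \emph{net at $(W,l)$} a set of operators $A=A_W$ that contains such an approximation for every target with $\|L_W\|\le t_l$. By \eqref{eq:halve}, we may and do discard from each net the elements with $\dim F(A)>16r_l$. It remains to find small nets.

\paragraph{Step 2: proof of (b).}
Let $L=\sum_jw_jL_j$ be a target with $\|L_W\|\le t_l$, where the $L_j$ generate the cone and $w_j\ge0$. Let $Y$ equal $r_l(L_j)_W/\Tr(L_j)_W$ with probability $w_j\Tr(L_j)_W/(t_lr_l)$, and $0$ with the remaining probability. This is well defined by \eqref{eq:mass}, and $\E Y=L_W/t_l$.

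Apply Lemma~\ref{lem:conc} with $b=r_l\le4^J$. It shows that some average of $m=\lceil CJr_l\rceil$ values of $t_lY$ is within $t_l/8$ of $L_W$. The possible values of $Y$ do not depend on $w$. Hence there is a net of cardinality at most $(M+1)^m\le\exp(CJ^2r_l)$.

Start from $W_{-J}=\{0\}$, and give $W_l$ the children $W_l+F(A)$, with $A$ in the net at $(W_l,l)$. There are at most $2J$ steps, and $r_l$ is nondecreasing. So $\dim W_l\le32Jr_l$, and there are at most $\exp(CJ^3r_l)$ nodes at level $l$. Keep the levels $l\ge0$, and replace $W_J$ by $E$, whose dimension is at most $r_J$. This proves (b).

\paragraph{Step 3: a potential for (a).}
For a subspace $W$, define a positive definite quadratic form on $\cL$ and a potential by
\[
q_W(A)=\hs{A_W}^2+4^{-J}\hs A^2,\qquad\varphi(W)=\log\det q_W,
\]
where the determinant is taken in a fixed basis of $\cL$. The function $\varphi$ is nonincreasing in $W$, and
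\begin{equation}\label{eq:range}
\varphi(\{0\})-\varphi(E)\le M\log(1+4^J)\le2MJ .
\end{equation}
Let $(A_j)$ be a $q_W$-orthonormal basis of $\cL$, and put $\Gamma(W)=\sum_j((A_j)_W)^2$. For a unit vector $x\perp W$ and $A\in\cL$,
\[
q_W(A)-q_{W+\mathbb Rx}(A)=2\|A_Wx\|^2-\ip x{A_Wx}^2\ge\|A_Wx\|^2 .
\]
Apply the inequality $\log\det G\le\Tr(G-I)$ to the matrix $G$ of $q_{W+\mathbb Rx}$ in the basis $(A_j)$. This gives
\begin{equation}\label{eq:drop}
\varphi(W)-\varphi(W+\mathbb Rx)\ge\ip x{\Gamma(W)x}.
\end{equation}

The operator $\Gamma(W)$ also controls the size of nets. A target satisfies $\hs L^2\le4^Jr$, and $r\le t_l^2r_l$. So if $\|L_W\|\le t_l$, then $q_W(L)\le2t_l^2r_l$ by \eqref{eq:mass}. By (F4), for independent standard normal variables $\xi_j$,
\[
\Big(\E\Big\|\sum_j\xi_j(A_j)_W\Big\|\Big)^2\le CJ\|\Gamma(W)\| .
\]
Apply (F3) to the ellipsoid $\{q_W\le2t_l^2r_l\}$ and the seminorm $A\mapsto\|A_W\|$, with radius $t_l/8$. We obtain a net at $(W,l)$ of cardinality at most
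\begin{equation}\label{eq:net}
\exp\big(CJr_l\|\Gamma(W)\|\big).
\end{equation}

\paragraph{Step 4: the fixed subspaces.}
Let $\sigma_l=h/r_l$ and $U_{-J-1}=\{0\}$. Define $U_l$ inductively as a minimizer of $\varphi(U)+\sigma_l\dim U$ over the subspaces $U\supset U_{l-1}$. A minimizer exists by compactness. Comparing $U_i$ with $U_{i-1}$, and using that $\sigma_l$ is nonincreasing and \eqref{eq:range}, we get
\[
\sigma_l\dim U_l\le\sum_{i\le l}\sigma_i(\dim U_i-\dim U_{i-1})\le\sum_{i\le l}\{\varphi(U_{i-1})-\varphi(U_i)\}\le2MJ .
\]
This is the stated bound on $\dim U_l$. Minimality also gives
\begin{equation}\label{eq:minimal}
\varphi(U_l)-\varphi(W)\le\sigma_l(\dim W-\dim U_l)\qquad\text{for all }W\supset U_l .
\end{equation}

\paragraph{Step 5: making $\Gamma$ small at every node.}
Let $W\supset U_l$ and $e=\dim W-\dim U_l$. As long as $\Gamma$ has norm above $(J+1)\sigma_l$ at the current subspace, add a leading eigenvector of $\Gamma$ to that subspace. This eigenvector is orthogonal to the subspace, so the process stops, say at $W'$ after $m$ additions. By \eqref{eq:drop} and \eqref{eq:minimal},
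\[
m(J+1)\sigma_l\le\varphi(W)-\varphi(W')\le\varphi(U_l)-\varphi(W')\le\sigma_l(e+m).
\]
Hence $m\le e/J$. By \eqref{eq:net}, there is a net at $(W',l)$ of cardinality at most $\exp(ChJ^2)$.

\paragraph{Step 6: the tree.}
Start from $W_{-J}=U_{-J}$. Given a node $W_l\supset U_l$, form $W_l'$ as in Step 5. Give $W_l$ the children
\[
W_{l+1}=W_l'+F(A)+U_{l+1},
\]
with $A$ in the net at $(W_l',l)$. Enlarging $W$ does not increase $\|L_W\|$. So by \eqref{eq:halve}, every target has a branch with $\|L_{W_l}\|\le t_l$ at all levels. There are at most $\exp(ChJ^3)$ branches.

Let $e_l=\dim W_l-\dim U_l$. Since $U_l\subset W_l'\cap U_{l+1}$, we have
\[
e_{l+1}\le(1+1/J)e_l+16r_l,\qquad e_{-J}=0 .
\]
There are at most $2J$ steps, so $e_l\le240Jr_l$. Keep the levels $l\ge0$, and replace $U_J$ and $W_J$ by $E$, whose dimension is at most $2MJr_J/h$. This proves (a).\qed

\section{Proof of Theorem~\ref{theo:upper}}

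\subsection{Level}

Condition on the first half of the data. If $\PP_1=\PP_2$, the $Z_i$ are symmetric, so we may multiply $Z_{N+1},\dots,Z_{2N}$ by independent random signs $\epsilon_i$. This turns $\sum_{i,j}H_{ij}$ into $\epsilon^\top H\epsilon$, and leaves $\hs H$ and $\|H\|$ unchanged. There are at most $4(J+1)^2$ groups. By (F2) and a union bound, \eqref{eq:R1} has probability at most $\alpha/2$.

Let $(H_m)$ be a Hilbert--Schmidt orthonormal basis of $\{H^T:T\in\cT\}$. The supremum of $(\epsilon^\top H\epsilon)^2/\hs H^2$ over this space is $\sum_m(\epsilon^\top H_m\epsilon)^2$, whose mean is at most $2M$. By Markov's inequality, \eqref{eq:R2} has probability at most $\alpha/2$.

\subsection{Power}

Constants now depend only on $\alpha,\beta,\rho$, and $n$ is large. Fix an admissible pair $(k,\ga)$, and let $T=T_k/\ga$. From now on, $\Sigma_1,\Sigma_2,\Sigma_W$ are the covariance operators of $\Phi$. Put
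\[
\delta=\E Z_1,\qquad S=\E Z_1\otimes Z_1,\qquad A=T^{1/2}ST^{1/2},\qquad\hat A=T^{1/2}\hat ST^{1/2}.
\]
Note that $S=\Sigma_1+\Sigma_2+\delta\otimes\delta\preceq\rho^{-1}\Sigma_W+\delta\otimes\delta$, and that
\begin{equation}\label{eq:T}
\|T^{1/2}Z_i\|^2\le4/\ga\le2^J,\qquad\ga_0\|T\|\le CM^{-1/2}\ga_*/\ga\le C .
\end{equation}

Since $T_k^{1/2}\Phi$ is a feature map of $k$, the separation $R=R(k,\ga)$ is the maximum of $\ip\delta{T^{1/2}g}^2$ subject to $\|g\|^2+\ip g{T^{1/2}\Sigma_WT^{1/2}g}\le1$. A maximizer satisfies $\ip g{Ag}\le\rho^{-1}+R$. Dividing it by $(\rho^{-1}+R)^{1/2}$, we obtain a deterministic vector $g$ with
\begin{equation}\label{eq:witness}
\|g\|\le1,\qquad\ip g{Ag}\le1,\qquad\ip\delta{T^{1/2}g}^2=R':=\frac R{\rho^{-1}+R}.
\end{equation}

\paragraph{Step 1: a good event for the first half.}
Apply Lemma~\ref{lem:conc} to the operators $(S+\ga_0I)^{-1/2}(Z_i\otimes Z_i)(S+\ga_0I)^{-1/2}$, with $b=4/\ga_0$. If $c_0$ is large enough, then with probability at least $1-1/n$,
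\begin{equation}\label{eq:equiv}
\tfrac12(S+\ga_0I)\preceq\hat S+\ga_0I\preceq2(S+\ga_0I).
\end{equation}
The same is true of the empirical second moment $\hat S'$ of the second half.

The bound on $S$ and the inequality $\min(x,1)\le2x/(1+x)$ give $\nu_p(A)\le1+(2/\rho)^pd_p^p$. Let $W$ be the minimizer for $A$ in Lemma~\ref{lem:nu}. By \eqref{eq:T},
\[
\E\Tr\hat A_W=\Tr A_W,\qquad\E\hs{\hat A_W}^2\le\hs{A_W}^2+\frac4{N\ga}\Tr A_W .
\]
Hence $\E\nu_1(\hat A)\le\nu_1(A)\le CD_1$ and $\E\nu_2(\hat A)\le\nu_2(A)+4\nu_1(A)/(N\ga)\le CD_2$. So with probability at least $1-\beta/2$, the first half satisfies \eqref{eq:equiv} and
\begin{equation}\label{eq:nuhat}
\nu_1(\hat A)\le CD_1,\qquad\nu_2(\hat A)\le CD_2 .
\end{equation}
We condition on such a first half.

\paragraph{Step 2: what the individual rules detect.}
Let $\theta=\hat S^{-1/2}\Pi\delta$. On $E$ we have $\hat S+\ga_0I\preceq2\hat S$, and on $E^\perp$ we have $\hat S+\ga_0I\preceq2\ga_0I$. So \eqref{eq:equiv} gives
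\begin{equation}\label{eq:blocks}
\Pi S\Pi\preceq4\Pi\hat S\Pi\preceq4\hat S,\qquad QSQ\preceq4\ga_0I .
\end{equation}
The vectors that define $H^F$ have mean $\Pi_F\theta$ and second moment at most $4\Pi_F$. If $\hat S'$ satisfies \eqref{eq:equiv}, their Gram matrix has norm at most $8N$. Removing the diagonal of a nonnegative matrix does not increase its norm, so then $\|H^F\|\le8N$.

For $T'\succeq0$ in $\cT$, the matrix $H^{T'}$ is built from the vectors $T'^{1/2}QZ_i$. Their second moment is $B(T')=T'^{1/2}QSQT'^{1/2}$. Consider the inequalities
\begin{align}
N\|\Pi_F\theta\|^2&\le C_1\big(\sqrt{\ell\dim F}+\ell\big)&&\text{for every $H^F$ in a group},\label{eq:c1}\\
N\|T_{k_j}^{1/2}Q\delta\|^2&\le C_1J\,\hs{B(T_{k_j})}&&\text{for every base kernel }k_j,\label{eq:c2}\\
N\|T^{1/2}Q\delta\|^2&\le C_1\sqrt M\,\hs{B(T)}.\label{eq:c3}
\end{align}
They depend only on the first half. Suppose that one of them fails, with $C_1$ large enough. Apply Lemma~\ref{lem:ustat} to the one matrix concerned; for \eqref{eq:c2}, use also $\ell\le CJ$ and $\|H\|\le\hs H$. It shows that the test rejects with conditional probability at least $1-\beta/4-1/n\ge1-\beta/2$.

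It therefore suffices to prove that \eqref{eq:c1}--\eqref{eq:c3} are incompatible with conditions (a) and (b) of the theorem. We assume these inequalities and bound $R$.

\paragraph{Step 3: the part in $E^\perp$.}
By \eqref{eq:T} and \eqref{eq:blocks}, $\|B(T)\|\le CM^{-1/2}\ga_*/\ga\le C$. Also $QSQ\preceq2S+2\Pi S\Pi\preceq2S+8\hat S$, so $B(T)\preceq2A+8\hat A$. By Lemma~\ref{lem:nu} and \eqref{eq:nuhat},
\[
\Tr B(T)\le C\nu_1(B(T))\le CD_1,\qquad\hs{B(T)}^2\le\|B(T)\|\Tr B(T)\le CM^{-1/2}D_2 .
\]
Thus \eqref{eq:c3} gives
\begin{equation}\label{eq:tail-a}
N\|T^{1/2}Q\delta\|^2\le CM^{1/4}D_2^{1/2}.
\end{equation}
If $k\in\Kconv$, bound the Hilbert--Schmidt norm in \eqref{eq:c2} by the trace. Both sides are then linear in the kernel. Summing with the nonnegative weights $w_j/\ga$ gives
\begin{equation}\label{eq:tail-b}
N\|T^{1/2}Q\delta\|^2\le C_1J\Tr B(T)\le CJD_1 .
\end{equation}

\paragraph{Step 4: the part in $E$.}
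Let $G=\Pi\hat S^{1/2}T^{1/2}$, $L=L(T)=GG^*$ and $u=Gg$. Since $G^*G\preceq\hat A$, we have $\|L\|\le2^J$ and $\nu_p(L)\le CD_p$ for $p=1,2$. By \eqref{eq:T}, \eqref{eq:witness} and \eqref{eq:equiv},
\[
\|u\|^2\le\ip g{\hat Ag}\le2+2\ga_0\|T\|\le C .
\]
Let $(W_l)$ be any chain that captures $L$. Then $\|(I-\Pi_{W_l})u\|^2\le\|L_{W_l}\|\le2^{-l}$. We have
\[
\ip\delta{T^{1/2}g}=\ip\theta u+\ip{T^{1/2}Q\delta}g .
\]
Decomposing $\ip\theta u$ along $W_0$ and the differences $W_l\ominus W_{l-1}$, we obtain
\begin{equation}\label{eq:chain}
\sqrt{R'}\le C\sum_{l=0}^J2^{-l/2}\|\Pi_{W_l}\theta\|+\|T^{1/2}Q\delta\| .
\end{equation}

\paragraph{Step 5: case (a).}
Let $\psi(r)=M^{1/4}r^{1/2}+(Mr)^{1/3}$. Let $r$ be the smallest value in the dyadic grid with $r\ge\nu_2(L)$, so that $r\le CD_2$. Take a chain in $\cF$ that captures $L$. The weight attached to $U_l$ is at most $CJ$, and the weight attached to $W_l\ominus U_l$ is at most $Ch_0J^2$. Applying \eqref{eq:c1} to these two subspaces gives
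\[
N\|\Pi_{W_l}\theta\|^2\le C\Big\{J^{3/2}2^l\sqrt{Mr/h_0}+J^{3/2}2^l\sqrt{rh_0}+J^2h_0\Big\}\le CJ^22^l\psi(r).
\]
The last inequality uses $h_0=\min\{\sqrt M,(Mr)^{1/3}\}$. With \eqref{eq:tail-a} and \eqref{eq:chain}, it follows that
\[
NR'\le CJ^4\psi(D_2).
\]
Since $D_2\le3/\ga\le3nM^{-3/2}$, we have $\psi(D_2)\le C\sqrt n$. So $R'\le1/2$ for large $n$, and then $R\le2R'/\rho$ by \eqref{eq:witness}. Therefore $nR\le CJ^4\psi(D_2)$. This contradicts (a) if the constant there is large enough.

\paragraph{Step 6: case (b).}
If $D_1\ge\sqrt M$, then $\psi(D_2)\le CM^{1/4}D_1^{1/2}$, and (b) implies (a). Suppose that $D_1<\sqrt M$. Choose a dyadic $r$ with $\nu_1(L)\le r\le CD_1$, and a chain in $\cF_+$ that captures $L$. By \eqref{eq:c1}, $N\|\Pi_{W_l}\theta\|^2\le CJ^32^lr$. With \eqref{eq:tail-b} and \eqref{eq:chain}, we get $NR'\le CJ^5D_1$. As $D_1\le n^{1/3}$, we again have $R'\le1/2$ for large $n$. Hence $nR\le CJ^5D_1$, which contradicts (b).\qed

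\section{Proofs of Theorem~\ref{theo:lower}, Corollary~\ref{cor:rates} and Proposition~\ref{prop:max}}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Let $s=\min(\lfloor\sqrt M\rfloor,\lfloor D/2\rfloor)$ and $q=2\lfloor D/(2s)\rfloor$, so that $D/2\le sq\le D$. Take $M$ disjoint sets of $q/2$ positive integer frequencies. Let $\mathcal B_j$ consist of the $q$ functions $\sqrt2\cos2\pi mx$ and $\sqrt2\sin2\pi mx$ with $m$ in the $j$th set. The kernels $k_j=q^{-1}\sum_{f\in\mathcal B_j}f\otimes f$ are translation invariant, and $|k_j|_\infty=1$.

Split the first $s^2$ indices into $s$ blocks of size $s$. Form a random set $\mathcal I$ by choosing one index uniformly and independently in each block. Let $\PP_1$ be uniform and, with independent random signs $\omega_f$, let
\[
\frac{d\PP_2}{d\PP_1}=1+\eta\sum_{j\in\mathcal I}\sum_{f\in\mathcal B_j}\omega_ff,\qquad\eta^2=\frac{c_2}{n\sqrt q},\qquad0<c_2\le\frac18 .
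\]
The squared perturbation is at most $2\eta^2s^2q^2\le2c_2M^{1/4}D^{3/2}/n\le1/4$. So this density lies in $[1/2,3/2]$.

Let $\Lambda$ be the likelihood ratio of the mixture with respect to the null, and let primes denote an independent copy of the prior. Since $|\mathcal I\cap\mathcal I'|$ is binomial with parameters $(s,1/s)$,
\[
\E_0\Lambda^2=\E\Big(1+\eta^2\sum_{j\in\mathcal I\cap\mathcal I'}\sum_{f\in\mathcal B_j}\omega_f\omega_f'\Big)^{n_2}\le\E e^{c_2^2|\mathcal I\cap\mathcal I'|/2}\le\exp\big(e^{c_2^2/2}-1\big).
\]
The average power of a level-$\alpha$ test is at most $\alpha+(\E_0\Lambda^2-1)^{1/2}$, which is less than $1-\beta$ for small $c_2$.

For each alternative, take $k=s^{-1}\sum_{j\in\mathcal I}k_j$. Its RKHS has dimension $sq$, with $\Sigma_1=(sq)^{-1}I$ and $\|\mu_2-\mu_1\|^2=\eta^2$. The bounds on the density give
\begin{equation}\label{eq:band}
\tfrac12(sq)^{-1}I\preceq\Sigma_W\preceq\tfrac32(sq)^{-1}I .
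\end{equation}
With $\ga=1/(sq)$, the pair is admissible, $d_1\le D$, and
\[
nR\ge\tfrac25n\eta^2sq=\tfrac25c_2\sqrt s\,\sqrt{sq}\ge c\min\{D,M^{1/4}D^{1/2}\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Let $\ga=\varepsilon_n^{1/a}$ and $D=\ga^{-1/b}$, so that $n\varepsilon_n=M^{1/4}\sqrt D$. Since $2b/(2ab+1)<1$, for small $\zeta$ and large $n$ we have $\ga_*\le\ga\le1$ and $D\ge2\sqrt M$. For a pair in the class, $d_1\le\sum_i\min(1,i^{-b}/\ga)\le CD$. Writing $g_i$ for the coordinates of $g$ in the eigenbasis of $\Sigma_W$,
\[
R(k,\ga)\ge\frac12\sum_{\lambda_i\ge\ga}\lambda_i^ag_i^2\ge\frac12\{R(k,0)-\varepsilon_n\}.
\]
Theorem~\ref{theo:upper}(a) now gives the upper bound.

For the lower bound, note that $n=M^{1/4}D^{ab+1/2}\ge M^{1/4}D^{3/2}$, so the previous construction applies. Multiply its kernel $k$ by $\frac23sqD^{-b}\le1$. By \eqref{eq:band}, the $sq\le D$ nonzero eigenvalues of $\Sigma_W$ then lie in $[D^{-b}/3,D^{-b}]$, so $\lambda_i\le i^{-b}$. Moreover, $R(k,0)$ lies between $\frac23\eta^2sq$ and $2\eta^2sq$, and hence between $c\,\varepsilon_n$ and $2c_2\varepsilon_n$. Finally, $\|g\|^2\le(3D^b)^aR(k,0)\le2\cdot3^ac_2$, which is at most $1$ for small $c_2$.
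\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
Let $\mathcal X=\{-1,1\}^{11D}$. Take $k_j(x,y)=x_jy_j$ for $j\le10D$, and $k_M(x,y)=D^{-1}\sum_{i>10D}x_iy_i$. Let $\PP_1$ be uniform. Under $\PP_2$, the coordinates are independent, the last $D$ have mean $\sqrt{2/n}$, and the others have mean $0$. The pair $(k_M,1/D)$ is admissible, with $d_2^2\le d_1\le D$ and $nR\ge D$.

Any $k/\ga$ with $k\in\Kconv$ has the form $\sum_it_ix_iy_i$. Put $v_i=t_i/(1+t_i)$, and let $v_*$ be the common value of $v_i$ on the last $D$ coordinates. Let $z$ be $\sqrt n/2$ times the difference of the sample means, and let $\epsilon=1/M$. The pooled empirical covariance matrix of the coordinates has mean squared Hilbert--Schmidt distance $O(M^2/n)$ from $I$. So with probability tending to one it lies between $(1-\epsilon)I$ and $(1+\epsilon)I$. In that case, for all $(k,\ga)$,
\[
\frac{\sum_iv_iz_i^2}{1+\epsilon}\le\frac n4\hat R\le\frac{\sum_iv_iz_i^2}{1-\epsilon},\qquad(1-\epsilon)\sum_iv_i\le\hat d_1\le(1+\epsilon)\sum_iv_i .
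\]

Let $\tau$ be the $D$th largest of $z_1^2,\dots,z_{10D}^2$, and let $\Theta$ be the sum of the $D$ largest. The $z_i$ are independent with bounded fourth moments, and $\PP(\chi_1^2>2)>0.15$. By the central limit theorem and Chebyshev's inequality, with probability tending to one,
\[
\tau\ge2,\qquad\Theta\le11D,\qquad\sum_{i>10D}z_i^2\le7D/4 .
\]
The choice $t_i=M$ on the $D$ coordinates that make up $\Theta$, and $t_i=0$ elsewhere, is admissible and has $\hat d_1\le D$. Comparing with it shows that the maximizer satisfies $\sum_iv_iz_i^2\ge(1-3\epsilon)\Theta$. The maximizer also satisfies $\sum_iv_i\le(1+2\epsilon)D$, so
\[
\sum_iv_iz_i^2\le\tau\sum_iv_i+\sum_{i\le10D}(z_i^2-\tau)_+-\frac{v_*D}4\le(1+2\epsilon)\Theta-\frac{v_*D}4 .
\]
Hence $v_*\le220/M$, and $nR(\hat k,\hat\ga)\le Cv_*D\le C$. On the other hand, by the Cauchy--Schwarz inequality,
\[
d_2^2(\hat k,\hat\ga)\ge c\sum_iv_i^2\ge c\,\frac{(\sum_iv_iz_i^2)^2}{\sum_iz_i^4}\ge\frac{cD^2}{\sum_iz_i^4},
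\]
which tends to infinity in probability.
\end{proof}

\appendix
\section{Technical tools}

\begin{itemize}
\item[(F1)] (Bonnesen and Fenchel, 1934.) If $K$ is a compact convex set of dimension $m\ge1$ with centroid $\bar x$, then $\bar x+(\bar x-x)/m\in K$ for all $x\in K$.

\item[(F2)] (Hanson--Wright inequality; Rudelson and Vershynin, 2013.) There is an absolute constant $c_1$ such that, for a symmetric matrix $H$ with zero diagonal, a vector $\epsilon$ of independent random signs and $\ell>0$,
\[
\PP\big\{\epsilon^\top H\epsilon>c_1(\sqrt\ell\,\hs H+\ell\|H\|)\big\}\le2e^{-\ell}.
\]

\item[(F3)] (Dual Sudakov inequality of Pajor and Tomczak-Jaegermann; Ledoux and Talagrand, 1991, Section 3.3.) Let $|\cdot|$ be a seminorm on $\mathbb R^m$, and let $\xi$ be a standard normal vector. The Euclidean unit ball is covered by at most $\exp\{C(\E|\xi|)^2/t^2\}$ balls of radius $t$ for $|\cdot|$, where $C$ is absolute.

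\item[(F4)] (Tropp, 2015, Theorem 4.1.1.) For symmetric $d\times d$ matrices $A_j$ and independent standard normal variables $\xi_j$,
\[
\E\Big\|\sum_j\xi_jA_j\Big\|\le\Big\{2\log(2d)\,\Big\|\sum_jA_j^2\Big\|\Big\}^{1/2}.
\]

\item[(F5)] (Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for the passage to separable Hilbert spaces.) Let $Y_i$ be independent centered self-adjoint Hilbert--Schmidt operators with $\|Y_i\|\le b$ and $\sum_i\E Y_i^2\preceq V$. For $t\ge\|V\|^{1/2}+b/3$,
\[
\PP\Big(\Big\|\sum_iY_i\Big\|>t\Big)\le\frac{8\Tr V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big).
\]
\end{itemize}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

N.~Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.}, 68, 1950.

F.~Bach, G.~Lanckriet and M.~Jordan. Multiple kernel learning, conic duality, and the SMO algorithm. In \emph{ICML}, 2004.

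K.~Balasubramanian, T.~Li and M.~Yuan. On the optimality of kernel-embedding based goodness-of-fit tests. \emph{J. Mach. Learn. Res.}, 22, 2021.

Y.~Baraud. Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8, 2002.

F.~Biggs, A.~Schrab and A.~Gretton. MMD-FUSE: Learning and combining kernels for two-sample testing without data splitting. In \emph{NeurIPS}, 2023.

T.~Bonnesen and W.~Fenchel. \emph{Theorie der konvexen K\"orper}. Springer, 1934.

J.~Bourgain, J.~Lindenstrauss and V.~Milman. Approximation of zonoids by zonotopes. \emph{Acta Math.}, 162, 1989.

A.~Chatterjee and B.~Bhattacharya. Boosting the power of kernel two-sample tests. arXiv:2302.10687, 2023.

M.~de Carli Silva, N.~Harvey and C.~Sato. Sparse sums of positive semidefinite matrices. \emph{ACM Trans. Algorithms}, 12, 2016.

M.~Fromont, B.~Laurent and P.~Reynaud-Bouret. The two-sample problem for Poisson processes: adaptive tests with a nonasymptotic wild bootstrap approach. \emph{Ann. Statist.}, 41, 2013.

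G.~Gayraud and Yu.~Ingster. Detection of sparse additive functions. \emph{Electron. J. Stat.}, 6, 2012.

A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf and A.~Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13, 2012a.

A.~Gretton, B.~Sriperumbudur, D.~Sejdinovic, H.~Strathmann, S.~Balakrishnan, M.~Pontil and K.~Fukumizu. Optimal kernel choice for large-scale two-sample tests. In \emph{NIPS}, 2012b.

O.~Hagrass and B.~Sriperumbudur. Regularization vs.\ convolution in kernel-based hypothesis testing. arXiv:2611.06778, 2026.

O.~Hagrass, B.~Sriperumbudur and B.~Li. Spectral regularized kernel two-sample tests. \emph{Ann. Statist.}, 52, 2024.

Z.~Harchaoui, F.~Bach and \'E.~Moulines. Testing for homogeneity with kernel Fisher discriminant analysis. arXiv:0804.1026, 2008.

A.~Jambulapati, J.~Lee, Y.~Liu and A.~Sidford. Sparsifying generalized linear models. In \emph{STOC}, 2024.

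S.~Khanna, A.~Putterman and M.~Sudan. Code sparsification and its applications. In \emph{SODA}, 2024.

S.-J.~Kim, A.~Magnani and S.~Boyd. Optimal kernel selection in kernel Fisher discriminant analysis. In \emph{ICML}, 2006.

J.~K\"ubler, W.~Jitkrittum, B.~Sch\"olkopf and K.~Muandet. Learning kernel tests without data splitting. In \emph{NeurIPS}, 2020.

G.~Lanckriet, N.~Cristianini, P.~Bartlett, L.~El Ghaoui and M.~Jordan. Learning the kernel matrix with semidefinite programming. \emph{J. Mach. Learn. Res.}, 5, 2004.

M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

F.~Liu, W.~Xu, J.~Lu, G.~Zhang, A.~Gretton and D.~Sutherland. Learning deep kernels for non-parametric two-sample tests. In \emph{ICML}, 2020.

S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.}, 127, 2017.

M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.

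A.~Schrab, I.~Kim, M.~Albert, B.~Laurent, B.~Guedj and A.~Gretton. MMD aggregated two-sample test. \emph{J. Mach. Learn. Res.}, 24, 2023.

J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.

\endgroup
\end{document}
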